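# Acceleration or Exhaustive Search: A Dichotomy for Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of reaching statistical precision in $s$-sparse regression with $d$ predictors. Accelerated gradient methods, centralized or distributed, rely on curvature of the empirical loss over a cone of nearly sparse directions. When that cone has aperture one, $\widetilde{\mathcal O}(\sqrt s)$ gradient evaluations suffice. We prove that for *every* aperture below one, the optimal running time is $d^{\Theta(s)}$ under the randomized Exponential Time Hypothesis. Exhaustive search still attains the same statistical precision, and no algorithm improves its exponent by more than a constant factor. The hard designs have normalized columns and a constant restricted eigenvalue, and a version of the result holds without noise. Because the exponent is tight, it also yields a tight statistical-computational gap for Gaussian predictors with known covariance $\Sigma$. On a class of models where $\mathcal O(s\log d)$ samples suffice, algorithms substantially faster than exhaustive search need $\Theta(s\log d/\lambda_{\min}(\Sigma))$ samples. No average-case or gap hypothesis is used.

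## 1 Introduction

A network of agents holds $N$ observations $y=X\theta^\star+\sigma w$, where $\theta^\star\in\mathbb R^d$ has at most $s$ nonzero entries and $w\sim\mathcal N(0,I_N)$. Write $A=X/\sqrt N$, $b=y/\sqrt N$ and $\nu=\sigma/\sqrt N$. The standard estimator solves

$$\min_{\|\theta\|_1\le R}\ f(\theta)\triangleq\tfrac12\|A\theta-b\|^2. \tag{1}$$

Maros and Scutari [1] showed that Nesterov's acceleration solves (1) to statistical precision at a linear rate, both centrally and over mesh networks. Following [2], they assume restricted strong convexity (RSC) with a tolerance that is small relative to the curvature. This makes $f$ strongly convex along the cone $\mathcal C(s,1)$, where

$$\mathcal C(K,\alpha)\triangleq\{h:\ \|h_{T^c}\|_1\le\alpha\|h_T\|_1\text{ for some }|T|\le K\}.$$

We call $K$ the *order* of the cone and $\alpha$ its *aperture*.

Statistical accuracy requires much less. A search over all $\binom ds$ supports needs curvature only on $\mathcal C(2s,0)$, the $2s$-sparse vectors. This raises a basic question: *how much computation does statistical precision cost when the curvature used by acceleration is almost, but not entirely, present?*

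### 1.1 Computation under restricted curvature: Challenges and open problems

Sparse least squares is NP-hard [3], and Gupte and Vaikuntanathan [4] showed under fine-grained conjectures that brute force is essentially optimal. These results concern arbitrary designs, with no promise that $\theta^\star$ can be estimated stably.

Zhang, Wainwright and Jordan [5] and Gupte, Vafa and Vaikuntanathan [6] obtained statistical lower bounds for efficient algorithms on designs with a small restricted eigenvalue. Lin, Mirrokni and Woodruff [7] bounded the output sparsity of polynomial-time algorithms in terms of the restricted condition number, assuming a Small-Set Expansion Hypothesis. For Gaussian predictors, [8, 9] derive sample lower bounds from the conjectured hardness of negative-spike sparse PCA. To our knowledge, none of these works gives an exponent linear in $s$ for designs with a constant restricted eigenvalue.

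Three obstacles stand in the way. **First**, a support carries only $s\log d$ bits, so a tight reduction must encode an $n$-variable formula with $s\log d=\mathcal O(n)$. **Second**, curvature must exclude approximate solutions as well as exact ones. Gap-producing reductions of the required kind have either assumed the stronger Gap-ETH [10] or lost polylogarithmic factors in the exponent [11]. **Third**, curvature must hold in *all* sparse directions. Natural encodings contain small sets of columns that cancel for reasons unrelated to the formula.

### 1.2 Main contributions

**A dichotomy:** For every $\alpha<1$ and every constant $t\ge2$, reaching statistical precision under constant curvature on $\mathcal C(ts,\alpha)$ takes time $d^{\Theta(s)}$ (Theorem 2). At aperture one, accelerated gradient steps suffice.

**Reduction design:** We construct a linear-size reduction whose design is curved on the whole cone (Theorem 1). It first encodes the formula robustly, using packed secret sharing. It then removes all small cancellations by deleting columns at random. The main technical point is that this deletion can be mild enough to spare the unknown solution with probability $2^{-\delta n}$, for any fixed $\delta>0$.

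**The sample cost of fast computation:** For Gaussian predictors, the analysis in [1] requires $N\gtrsim(\max_i\Sigma_{ii}/\lambda_{\min}(\Sigma))\,s\log d$. We exhibit models where $\mathcal O(s\log d)$ samples suffice statistically, yet every algorithm running in time $d^{cs}$ needs this larger number (Corollary 1).

## 2 Setup and Background

Throughout, $\|\cdot\|$ is the Euclidean norm and every column of $A$ has norm at most one.

• **Restricted curvature:** We use the restricted eigenvalue condition [12] and its $\ell_1$ counterpart, the compatibility condition [13], in the following forms.

**Assumption 1** ($\mathrm{RE}(K,\alpha,\mu)$). *$\|Ah\|^2\ge\mu\|h\|^2$ for all $h\in\mathcal C(K,\alpha)$.*

**Assumption 2** ($\mathrm{CC}(K,\alpha,\phi)$). *$\|Ah\|^2\ge\phi\|h\|_1^2/s$ for all $h\in\mathcal C(K,\alpha)$.*

Under Assumption 1, the *statistical precision* is

$$\Delta^2\triangleq\frac{\sigma^2s\log d}{\mu^2N}=\frac{\nu^2s\log d}{\mu^2}.$$

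• **Computational model:** Algorithms may be randomized. They receive all the data, the model parameters, and $R=\|\theta^\star\|_1$. Irrational inputs are given to $d$ binary digits. A distributed protocol can be simulated on one machine, so the lower bounds also apply to the total work of the agents on any network.

**Assumption 3** (Randomized ETH). *For some $c>0$, no bounded-error randomized algorithm decides $n$-variable 3-SAT in time $\mathcal O(2^{cn})$.*

The isolation theorem of [14], followed by the sparsification lemma of [15], gives the form we use.

**Lemma 1** ([14, 15]). *Under Assumption 3, there are $c_0,C_0>0$ such that no randomized algorithm running in time $\mathcal O(2^{c_0n})$ finds, with probability at least $2/3$, the solution of every uniquely satisfiable 3-CNF with $n$ variables and at most $C_0n$ clauses.*

Below, a *formula* always means such a uniquely satisfiable 3-CNF.

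## 3 Reduction Design

We first record the upper bounds (Sec. 3.1). We then describe the two stages of the reduction (Secs. 3.2 and 3.3). Proofs are in the appendix.

### 3.1 Warm-up: Two ways to reach statistical precision

**Proposition 1.** *With probability at least $1-2/d$:*

*(i) Under $\mathrm{RE}(s,1,\mu)$, a restarted accelerated gradient method applied to (1) reaches $\|\theta-\theta^\star\|^2\le\epsilon\|\theta^\star\|^2+128\Delta^2$ within $\mathcal O(\sqrt{s\log d/\mu}\,\log(1/\epsilon))$ gradient evaluations.*

*(ii) Under $\mathrm{RE}(2s,0,\mu)$, least squares over all supports of size $s$ achieves $\|\theta-\theta^\star\|^2\le32\Delta^2$.*

These bounds are standard; see [16, 17] for restart analyses. Over a connected network, each gradient in (i) can be summed along a spanning tree.

### 3.2 A robust encoding of linear size

The first stage distributes the verification of a formula among $k$ *checkers*. Any three quarters of them certify the whole solution.

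**Proposition 2.** *There is a constant $C_1$, depending only on $C_0$, such that the following holds for all large $k$ and all $n\ge n_0(k)$. From a formula one can compute, in polynomial time, sets $Z_1,\dots,Z_k$ of Boolean variables and a polynomial-time checkable constraint on each, such that:*

*(i) $|Z_u|\le C_1n/k$, and $|Z_u\cap Z_{u'}|\le C_1n/k^2$ for $u\ne u'$;*

*(ii) some assignment $z^\star$ satisfies all $k$ constraints;*

*(iii) if an assignment satisfies the constraints indexed by $\mathcal G$, with $|\mathcal G|\ge3k/4$, then it equals $z^\star$ on $\bigcup_{u\in\mathcal G}Z_u$. This restriction yields the solution of the formula in polynomial time.*

It is essential that $C_1$ does not depend on $k$. The proof borrows from secure multiparty computation. It checks the views of simulated parties [18], uses packed algebraic-geometric secret sharing [19, 20], and routes values with the selection technique of Goyal, Polychroniadou and Song [21].

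### 3.3 From checkers to a curved design

Fix $\alpha\in[0,1)$, an integer $t\ge2$, and $\delta>0$. Set

$$\varepsilon=\frac{1-\alpha}{160},\qquad r=\Big\lceil\frac{2t}{\varepsilon}\Big\rceil,\qquad\beta=\frac{\varepsilon^2}{16tr}.$$

Choose an integer $D\ge4$ so large that

$$\frac{3C_1}{D}<\delta\quad\text{and}\quad\Big(1-\frac\gamma2\Big)^{D-2}\le D^{-6},\qquad\text{where }\gamma\triangleq\frac{\beta}{2+6\log_2D}. \tag{2}$$

In particular, $(1-\beta)^{D-2}\le D^{-6}$. None of these constants depends on $s$. We fix a large $s$ and let $n\to\infty$.

Apply Proposition 2 with $k=s^D$, and index the checkers by tuples $q\in[s]^D$. Call the elements of $[s]$ *sites*. Site $v$ holds the variables

$$V_v=\bigcup_{q\ni v}Z_q,\qquad |V_v|\le\ell\triangleq\frac{C_1Dn}{s}.$$

Write $V_{vu}=V_v\cap V_u$. A *label* at $v$ is an assignment to $V_v$ that satisfies every checker $q\ni v$. The restriction of $z^\star$ is the *true* label, and all others are *false*.

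---

**Construction 1**

**[S.1] Pair filters:** For each pair $\{v,u\}$ of distinct sites, draw a uniformly random affine map over $\mathbb F_2$ from assignments of $V_{vu}$ to $\lceil 2C_1n/(D^4s^2)+\sqrt n\,\rceil$ bits. Delete the labels at $v$ and $u$ whose restriction has nonzero image.

**[S.2] Site filters:** For each $v$, draw a uniformly random affine map from assignments of $V_v$ to $\lceil\ell/D^3+\sqrt n\,\rceil$ bits. Delete the labels with nonzero image.

**[S.3] Thinning:** Keep each remaining label independently with probability $2^{-\lceil\ell/D^2\rceil}$.

**[S.4] Design:** Index the columns by the surviving labels.

- The rows of $B$ are indexed by pairs $(\{v,u\},\zeta)$, where $\zeta$ is an assignment to $V_{vu}$. For each $u\ne v$, a label $a$ at $v$ has one nonzero entry, in row $(\{v,u\},a|_{V_{vu}})$. The entry is $+1$ if $v<u$ and $-1$ otherwise. Zero rows are dropped.
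- The matrix $M$ has one row per site, equal to the indicator of its labels.

Output

$$A=\frac12\begin{bmatrix}B/\lceil\sqrt s\,\rceil\\ M\end{bmatrix},\qquad b=\frac12\begin{bmatrix}0\\ \mathbf 1_s\end{bmatrix}.$$

---

The filters keep distinct labels far apart. They are linear, so sums of small differences can still form cancelling sets of columns. The thinning step destroys these sets.

**Theorem 1.** *For every $\alpha\in[0,1)$, integer $t\ge2$ and $\delta>0$, there is $\Lambda$ such that the following holds for all large $s$ and all $n\ge n_0(s)$. Construction 1 runs in time $2^{\Lambda n/s}$ and has $d\le2^{\Lambda n/s}$ columns, each of squared norm at most $1/2$. With probability at least $2^{-\delta n}$:*

*(i) $b=A\theta^\star$ for some $\theta^\star\in\{0,1\}^d$ with $s$ ones;*

*(ii) $A$ satisfies $\mathrm{CC}(ts,\alpha,\phi)$ with $\phi=(1-\alpha)^2/(1600\,t)$;*

*(iii) any $\widehat\theta$ with $\|\widehat\theta-\theta^\star\|^2\le s/4$ yields the solution of the formula in time polynomial in $d$ and $n$.*

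## 4 Statistical-Computational Limits

Our main result shows that the exhaustive search in Proposition 1(ii) cannot be avoided.

**Theorem 2.** *Let Assumption 3 hold. For every $\alpha\in[0,1)$ and integer $t\ge2$, there is $c>0$ with the following properties.*

*(i) For every $C\ge1$ there is $\mu>0$ such that, for every sufficiently large fixed $s$, no algorithm running in time $\mathcal O(d^{cs})$ achieves*

$$\|\widehat\theta-\theta^\star\|^2\le C\Delta^2$$

*with probability at least $2/3$ on all instances satisfying $\mathrm{RE}(ts,\alpha,\mu)$.*

*(ii) For every sufficiently large fixed $s$, no algorithm running in time $\mathcal O(d^{cs})$ achieves $\|\widehat\theta-\theta^\star\|^2\le\|\theta^\star\|^2/4$ with probability at least $2/3$ on all noiseless instances satisfying $\mathrm{CC}(ts,\alpha,\phi)$, with $\phi$ as in Theorem 1.*

*Both statements hold already for $\theta^\star\in\{0,1\}^d$ and $N=\mathcal O(sd)$.*

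We make three remarks. **(i)** The constants $c$ and $\mu$ do not depend on $s$, while the constant hidden in $\mathcal O(d^{cs})$ may. Hence the theorem excludes running time $g(s)d^{o(s)}$ for every function $g$. **(ii)** No constant increase in the order compensates for a loss of aperture. For example, $\mathrm{RE}(s,1,\mu)$ is easy, whereas $\mathrm{RE}(1000s,0.999,\mu)$ requires time $d^{\Omega(s)}$. **(iii)** By (6) below, the designs in part (i) satisfy the RSC inequality of [1] with constant curvature and tolerance $\mathcal O(1/s)$. We do not claim a bounded restricted smoothness constant: their largest sparse eigenvalue may be of order $s$.

### 4.1 Gaussian predictors

Let $\phi$ be the constant of Theorem 1 for $\alpha=0$ and $t=2$. Let $\eta=\eta(d)\in[1,d]$ be any polynomial-time computable function. Define $\mathcal P_\eta$ as the class of models with i.i.d. observations

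$$x_j\sim\mathcal N(0,\Sigma),\qquad y_j=x_j^\top\theta^\star+\sqrt s\,w_j,$$

where $\theta^\star\in\{0,1\}^d$ has $s$ ones, $\Sigma$ is given to the algorithm, and

$$\max_i\Sigma_{ii}\le2,\quad \lambda_{\min}(\Sigma)\ge\frac1\eta,\quad \theta^{\star\top}\Sigma\theta^\star\le2s,\quad h^\top\Sigma h\ge\frac{\phi}{s}\|h\|_1^2\ \text{ for all $2s$-sparse }h.$$

An estimator *succeeds* if $\|\widehat\theta-\theta^\star\|^2\le s/4$ with probability at least $2/3$ on every model in $\mathcal P_\eta$.

**Corollary 1.** *Under Assumption 3, there are $c,C>0$, independent of $\eta$, such that for every sufficiently large fixed $s$:*

*(i) exhaustive search succeeds when $N\ge Cs\log d$;*

*(ii) a polynomial-time estimator succeeds when $N\ge C\eta s\log d$;*

*(iii) no algorithm running in time $\mathcal O(d^{cs})$ succeeds with $N\le c\eta s\log d$.*

Fast computation therefore costs a factor $\eta$ in the sample size, up to constants. The linear exponent in Theorem 2 is what makes this bound tight. The reduction can afford a change of measure with relative entropy of order $s\log d$, and each sample contributes $1/(2\eta)$.

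## 5 Conclusions

Under randomized ETH, the cost of statistical precision jumps from $\widetilde{\mathcal O}(\sqrt s)$ gradient evaluations to $d^{\Theta(s)}$ time as soon as the cone of curvature has aperture below one. The lower bounds concern parameter estimation, with $s$ arbitrarily large but fixed as $d$ grows. Two questions remain open. One is whether the same exponent holds when $s$ is a power of $d$. The other is whether it holds when the restricted smoothness constant is also bounded.

# A Appendix

Sec. A.1 fixes notation. Secs. A.2–A.4 prove Theorem 1, Theorem 2 and Corollary 1. Sec. A.5 proves the supporting results.

## A.1 Notation

| Symbol or term | Meaning |
|---|---|
| $S$ | the set of the $s$ true labels |
| $\Gamma(T)$ | the rows of $B$ in which some label of $T$ has a nonzero entry |
| $T_v$ | the labels of $T$ at site $v$ |
| $a,a'$ *collide at* $u$ | distinct labels at one site $v\ne u$ that agree on $V_{vu}$ |
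| $a,a'$ are *compatible* | labels at distinct sites $v,u$ that agree on $V_{vu}$ |

## A.2 Proof of Theorem 1

Let $\mathcal E$ be the event that all true labels survive. Summing the costs of [S.1]–[S.3] gives

$$\log_2\frac1{\mathbb P(\mathcal E)}\le\frac{C_1n}{D^4}+\frac{C_1n}{D^2}+\frac{C_1n}{D}+o(n).$$

By (2), $\mathbb P(\mathcal E)\ge2\cdot2^{-\delta n}$ for large $n$. The constant terms of the affine maps are uniform. Hence, conditionally on $\mathcal E$, the linear parts remain uniform and the thinning coins of the false labels keep their law.

**Lemma 2.** *Conditionally on $\mathcal E$, the surviving labels have the following properties with probability $1-o(1)$.*

*(i) Two labels at distinct sites $v,u$ that agree on $V_{vu}\cap V_y$ for at least $\beta s$ sites $y$ are compatible.*

*(ii) Two distinct labels at $v$ differ on $Z_q$ for more than $s^{D-1}/D^2$ checkers $q\ni v$. Consequently, they collide at fewer than $\beta s$ sites.*

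*(iii) Every nonempty set of at most $2ts$ false labels at one site contains a label that collides with other members of the set at fewer than $\beta s$ sites in total.*

*Proof.* See Sec. A.5.3. $\square$

**Lemma 3.** *If the properties in Lemma 2 hold, then every set $T$ of at most $2ts$ surviving false labels satisfies $|\Gamma(T)|\ge(s-1-3\varepsilon s)|T|$.*

*Proof.* See Sec. A.5.4. $\square$

Assume from now on that $\mathcal E$ and the properties in Lemma 2 hold. This has probability at least $2^{-\delta n}$.

**Size and part (i).** There are at most $s2^\ell$ labels, so the size and time bounds hold with $\Lambda=\mathcal O(C_1D)$. Each column has squared norm at most $\frac14(1+1)$. Let $\theta^\star=\mathbf 1_S$. The true labels cancel in pairs in $B$, and $M\theta^\star=\mathbf 1_s$. Thus $A\theta^\star=b$.

**Part (ii).** We adapt the expander argument of [23]. Fix $h\in\mathbb R^d$, and number the false labels $1,2,\dots$ by decreasing $|h_i|$. Let $F$ consist of the first $K=ts$ of them, or of all of them if there are fewer. Let $e_i$ be the number of rows in $\Gamma(F)$ that contain both label $i$ and an earlier false label.

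For $j\le|F|$, Lemma 3 gives $\sum_{i\le j}e_i\le3\varepsilon sj$. For a set $Q$ of at most $K$ false labels outside $F$, Lemma 3 applied to $F\cup Q$ gives $\sum_{i\in Q}e_i\le6\varepsilon sK$. Splitting the labels after $F$ into groups of $K$, we get $\sum_{i\le j}e_i\le9\varepsilon sj$ for every $j$. Summation by parts yields

$$\sum_ie_i|h_i|\le9\varepsilon s\|h\|_1.$$

By Lemma 2(ii), fewer than $\beta s$ rows of any false label lie in $\Gamma(S)$. In each row of $\Gamma(F)\setminus\Gamma(S)$, the magnitude of $Bh$ is at least the $|h_i|$ of the earliest label minus those of the others. Summing over these rows, for $s\ge1/\varepsilon$,

$$\|(Bh)_{\Gamma(F)}\|_1\ge\sum_{i\in F}(s-1-\beta s-e_i)|h_i|-\sum_ie_i|h_i|\ge s\big(\|h_F\|_1-20\varepsilon\|h\|_1\big).$$

Since $|\Gamma(F)|\le ts^2$, Cauchy–Schwarz gives

$$\|h_F\|_1\le20\varepsilon\|h\|_1+\sqrt t\,\|Bh\|. \tag{3}$$

Each row of $M$ contains exactly one true label, so $\|h_S\|_1\le\|h_{S^c}\|_1+\|Mh\|_1$. Hence

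$$\|h_S\|_1\le\tfrac12\|h\|_1+\tfrac12\sqrt s\,\|Mh\|. \tag{4}$$

We have $\|Bh\|\le4\sqrt s\|Ah\|$ and $\|Mh\|\le2\|Ah\|$. For every $|T|\le ts$, (3) and (4) therefore give

$$\|h_T\|_1\le\|h_S\|_1+\|h_F\|_1\le\big(\tfrac12+20\varepsilon\big)\|h\|_1+5\sqrt{ts}\,\|Ah\|.$$

If $h\in\mathcal C(ts,\alpha)$, some such $T$ has

$$\|h_T\|_1\ge\frac{\|h\|_1}{1+\alpha}\ge\Big(\frac12+\frac{1-\alpha}4\Big)\|h\|_1.$$

As $20\varepsilon=(1-\alpha)/8$, we obtain $(1-\alpha)\|h\|_1\le40\sqrt{ts}\,\|Ah\|$. This is (ii).

**Part (iii).** At each site, select a label with the largest coordinate of $\widehat\theta$. Each false selection contributes at least $1/2$ to $\|\widehat\theta-\theta^\star\|^2$, so at least $s/2$ selections are true. Their sites meet a fraction at least $1-2^{-D}\ge3/4$ of the checkers. Try all $2^s$ subsets of sites, decode by Proposition 2(iii), and test each result on the formula. $\square$

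## A.3 Proof of Theorem 2

Apply Theorem 1 with $\delta=c_0/4$, and set $c=c_0/(16\Lambda)$. The next lemma is also used for Corollary 1.

**Lemma 4.** *Let $s$ be large. Suppose that, on the event of Theorem 1:*

*(a) an algorithm running in time $\mathcal O(d^{cs})$ achieves $\|\widehat\theta-\theta^\star\|^2\le s/4$ with probability at least $2/3$ on inputs drawn from a law $P$;*

*(b) from $(A,b)$ one can sample, in time polynomial in $d$ and $n$, a law $Q$ with $\mathrm{KL}(P\|Q)\le cs\log d$.*

*Then Assumption 3 fails. The same holds if (a) and (b) hold only with probability at least $1/2$ over additional random choices of the reduction.*

*Proof.* For any event $E$, data processing gives

$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{5}$$

Since $cs\log d\le c_0n/16$, the algorithm succeeds under $Q$ with probability $\Omega(2^{-c_0n/4})$.

Run Construction 1, sample from $Q$, run the algorithm up to its time bound, and decode. This finds the solution with probability $\Omega(2^{-c_0n/2})$. For large $s$, one such trial takes time $\mathcal O(2^{c_0n/8})$. Repeating $\mathcal O(2^{c_0n/2})$ times contradicts Lemma 1. Rounded Gaussian inputs can be sampled to total variation error $2^{-n^2}$ in polynomial time, which does not affect these bounds. $\square$

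Part (ii) follows from Lemma 4, with $P=Q$ the point mass at $(A,b)$.

For part (i), we add a few random rows and simulate their responses. Fix a small $\xi\in(0,1)$, let $s\ge1/\xi$, and put $j=\lceil\xi s\rceil$. Let $G$ have $N_0=\lceil C_2j\log d\rceil$ rows and independent uniform entries $\pm N_0^{-1/2}$. By [22], for an absolute constant $C_2\ge1$, with probability at least $3/4$,

$$\tfrac12\|z\|\le\|Gz\|\le2\|z\|\quad\text{for all $j$-sparse }z.$$

By Markov's inequality, $\|G\theta^\star\|^2\le4s$ with probability at least $3/4$. Fix a $G$ with both properties. Note that $\xi s\log d\le N_0\le3C_2\xi s\log d$.

Split any $h$ into pieces $h^0,h^1,\dots$ of $j$ coordinates each, in order of decreasing magnitude. Then $\sum_{i\ge1}\|h^i\|\le\|h\|_1/\sqrt j$, and so

$$\|h\|\le2\|Gh^0\|+\sum_{i\ge1}\|h^i\|\le2\|Gh\|+\frac{5\|h\|_1}{\sqrt{\xi s}}. \tag{6}$$

Let $A'$ be $A$ with the rows of $G/2$ appended. Its columns have norm at most one. On $\mathcal C(ts,\alpha)$, (6) and Theorem 1(ii) give

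$$\|h\|\le\Big(4+\frac5{\sqrt{\xi\phi}}\Big)\|A'h\|.$$

Thus $A'$ satisfies $\mathrm{RE}(ts,\alpha,\mu)$ with $\mu=\xi\phi/81$.

Choose $\nu^2=\mu^2/(4C\log d)$, so that $C\Delta^2=s/4$. Let $P=\mathcal N(A'\theta^\star,\nu^2I)$ be the law of the responses. The responses for the rows of $A$ can be sampled exactly, since $b$ is known. Define $Q$ by drawing the other $N_0$ responses from $\mathcal N(0,\tau I)$, where $\tau=s/N_0$.

For small $\xi$ we have $1\le\tau/\nu^2\le4C/(\xi\mu^2)$. Therefore

$$\mathrm{KL}(P\|Q)\le\frac{N_0}2\log\frac\tau{\nu^2}+\frac{\|G\theta^\star\|^2}{8\tau}\le\frac32C_2\,\xi\Big(1+\log\frac{4C}{\xi\mu^2}\Big)s\log d.$$

The coefficient of $s\log d$ tends to zero with $\xi$. Choose $\xi$, independently of $s$, so that it is at most $c$. Lemma 4 completes the proof. $\square$

## A.4 Proof of Corollary 1

**(i)** Minimize the residual over binary vectors with $s$ ones. Consider a candidate $\theta^\star+h$ with $\|h\|_1=\|h\|^2>s/4$. Then $h^\top\Sigma h\ge\phi s/16$. The probability that its residual is at most that of $\theta^\star$ is bounded by

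$$\mathbb E\,e^{-\|Xh\|^2/(8s)}=\Big(1+\frac{h^\top\Sigma h}{4s}\Big)^{-N/2}\le\Big(1+\frac\phi{64}\Big)^{-N/2}.$$

A union bound over at most $d^s$ candidates proves the claim.

**(ii)** Round each coordinate of $\Sigma^{-1}X^\top y/N$ to $\{0,1\}$. The variable $(\Sigma^{-1}x_j)_i\,y_j$ has mean $\theta_i^\star$. It is a product of centered Gaussians with variances at most $\eta$ and $3s$. By Bernstein's inequality, coordinate $i$ is rounded incorrectly with probability at most $2e^{-c'N/(\eta s)}$, for an absolute $c'>0$. Take a union bound over $i$.

**(iii)** Take $(A,b)$ and $c$ as in Sec. A.3, with $\alpha=0$ and $t=2$. Set $\Sigma=A^\top A+I/\eta$. Since $\|b\|^2=s/4$, the model belongs to $\mathcal P_\eta$. With independent standard Gaussians $g,g',w$, an observation can be written as

$$x=A^\top g+\eta^{-1/2}g',\qquad y=\langle g,b\rangle+\eta^{-1/2}\langle g',\theta^\star\rangle+\sqrt s\,w.$$

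Let $P$ be the law of $N$ such observations. Obtain $Q$ by omitting the middle term of $y$, so that sampling $Q$ requires only $(A,b)$. Conditioning on $(g,g')$ and applying data processing,

$$\mathrm{KL}(P\|Q)\le N\,\frac{\mathbb E\langle g',\theta^\star\rangle^2}{2\eta s}=\frac N{2\eta}\le cs\log d.$$

Lemma 4 applies. $\square$

## A.5 Supporting results

### A.5.1 Proof of Proposition 1

With probability at least $1-2/d$, we have $\lambda\triangleq\|\nabla f(\theta^\star)\|_\infty\le2\nu\sqrt{\log d}$. For $h=\theta-\theta^\star$,

$$f(\theta)-f(\theta^\star)\ge\tfrac12\|Ah\|^2-\lambda\|h\|_1.$$

In case (ii), the left side is nonpositive and $\|h\|_1\le\sqrt{2s}\|h\|$. Hence $\|h\|^2\le8s\lambda^2/\mu^2\le32\Delta^2$.

In case (i), every feasible $\theta$ has $h\in\mathcal C(s,1)$ and $\|h\|_1\le2\sqrt s\|h\|$. Thus

$$\|h\|^2\le64\Delta^2+\frac4\mu\big(f(\theta)-f(\theta^\star)\big).$$

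The loss is $1$-smooth in $\ell_1$. Run the method of [24] from a feasible $\theta^0$, with prox-function proportional to $\|\cdot-\theta^0\|^2_{1+1/\log d}$. After $J$ steps it returns a feasible $\theta$ with

$$f(\theta)-f(\theta')\le\mathcal O(\log d)\,\|\theta^0-\theta'\|_1^2/J^2$$

for every feasible $\theta'$. Taking $\theta'=\theta^\star$ and $J=\mathcal O(\sqrt{s\log d/\mu})$ gives $\|h\|^2\le64\Delta^2+\frac12\|\theta^0-\theta^\star\|^2$. Start from zero and restart $\lceil\log_2(1/\epsilon)\rceil$ times. $\square$

### A.5.2 Proof of Proposition 2

**Step 1: Codes.** Let $\mathbb F=\mathbb F_{17^2}$. By [25], there is a sequence of curves over $\mathbb F$ whose genera $g$ tend to infinity with bounded consecutive ratios, each having at least $15g$ rational points. Choose one with $13g\le k$ and $g=\Omega(k)$.

Let $p$ be the largest multiple of $5$ not exceeding $g$. Choose distinct rational points: $p$ *slots*, $13g$ *share points*, and one point $P_\infty$. Assign the $k$ checkers to share points as evenly as possible. Write $U(u)$ for the value of a function $U$ at the point of checker $u$.

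By Riemann–Roch, the space $\mathcal L(3gP_\infty)$ contains functions $E_1,\dots,E_p$ such that $E_e$ is one at slot $e$ and zero at the other slots. Let $\mathcal A$ be their span, and let $\mathcal B=\mathcal L(6gP_\infty)$. Then $\mathcal B$ contains $\mathcal A$ and all products of two elements of $\mathcal A$. An element of $\mathcal A$ is determined by its slot values.

Each share point has at least $k/(26g)$ checkers. Thus any $3k/4$ checkers occupy at least $6.5g$ share points. A nonzero element of $\mathcal B$ has at most $6g$ zeros, so

$$\text{an element of $\mathcal B$ is determined by its values at any $3k/4$ checkers.} \tag{7}$$

**Step 2: Arithmetization.** Give each clause five variables: one for each of its three variable occurrences, and two slack variables $y_1,y_2$. Impose

$$l_1+l_2+l_3=1+y_1+2y_2,$$

where each literal $l_i$ is an occurrence variable or one minus it. For Boolean values in characteristic $17$, the slacks exist exactly when the clause is satisfied, and they are then unique.

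Collect all these variables in a vector $x$. Let $\pi$ be a permutation that cycles through the occurrences of each original variable and fixes the slacks. The clause equations, together with

$$x_i^2=x_i,\qquad x_i=x_{\pi(i)}\qquad\text{for all }i, \tag{8}$$

have a unique solution $x^\star$. Repeating a clause if necessary, split the positions into $m=\mathcal O(n/k)$ blocks of size $p$, keeping each clause within one block.

For each position $i$, join the block of $\pi(i)$ on the left to the block of $i$ on the right. This bipartite multigraph is $p$-regular. By König's theorem it has a proper edge coloring $\chi(i)\in[p]$. For a block $j$ and a color $e$, let $i$ be the position of block $j$ with $\chi(i)=e$, and let $j[e]$ be the block containing $\pi(i)$.

For each block $j$, consider the quadruples $(U,W,P,Q)\in\mathcal A^2\times\mathcal B^2$ that obey the following affine conditions. Here the slot values of $U$ are named $(x_i)_{i\in\text{block }j}$.

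- These values satisfy the clause equations of block $j$.
- For each $i$ with $\pi(i)$ in block $j$, $W$ has value $x_{\pi(i)}$ at slot $\chi(i)$.
- $P$ and $U$ have the same slot values.
- For each $i$ in block $j$, $Q$ has value $x_i$ at slot $\chi(i)$.

Let $\mathcal H_j\subseteq(\mathbb F^4)^k$ be the affine space of their values at the checkers. Write $\mathcal H_j=\omega_j^0+\mathcal H_j^0$, with $\mathcal H_j^0$ linear.

The number of possible spaces $\mathcal H_j^0$ depends only on $k$. We can therefore group the blocks into $m/p+\mathcal O_k(1)$ *batches*, each with at most $p$ blocks and a common linear space. For $n\ge n_0(k)$, there are $\mathcal O(n/k^2)$ batches.

**Step 3: Checkers.** Checker $u$ has private variables $U_j(u),W_j(u)\in\mathbb F$ for $j\in[m]$. From these it computes

$$\omega_j(u)=\Big(U_j(u),\ W_j(u),\ U_j(u)^2,\ \sum_{e=1}^pE_e(u)\,W_{j[e]}(u)\Big).$$

Each batch $(j_1,j_2,\dots)$ has a $k\times k$ array $Y$ of variables in $\mathbb F^4$. Checker $u$ holds row $u$ and column $u$ of every array. Its constraint is that, for every batch,

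$$Y(u',u)=\sum_eE_e(u')\big(\omega_{j_e}(u)-\omega^0_{j_e}(u)\big)\ \text{ for all }u',\qquad Y(u,\cdot)\in\mathcal H^0_{j_1}. \tag{9}$$

Encode field elements by nine bits, and reject invalid encodings. Each checker holds $\mathcal O(n/k)$ bits. Two checkers share two entries per batch. This proves (i).

For (ii), let $U_j,W_j\in\mathcal A$ have the slot values prescribed by $x^\star$. By (8), $\omega_j\in\mathcal H_j$. Define the arrays by the first condition in (9). Each row is then a linear combination of elements of $\mathcal H_{j_1}^0$, so the second condition holds. This assignment is $z^\star$.

**Step 4: Soundness.** Suppose the checkers in $\mathcal G$ are satisfied, with $|\mathcal G|\ge3k/4$. By (7), the restrictions of $E_1,\dots,E_p$ to $\mathcal G$ are linearly independent. Choose coefficients $\lambda_{e,u'}$ with

$$\sum_{u'\in\mathcal G}\lambda_{e,u'}E_{e'}(u')=\mathbf 1\{e=e'\}.$$

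By (9), the vector $\sum_{u'\in\mathcal G}\lambda_{e,u'}Y(u',\cdot)$ lies in $\mathcal H_{j_e}^0$ and equals $\omega_{j_e}-\omega^0_{j_e}$ on $\mathcal G$. Hence each $\omega_j$ agrees on $\mathcal G$ with a quadruple $(\bar U_j,\bar W_j,\bar P_j,\bar Q_j)$ that obeys the four conditions.

The identities $\bar P_j=\bar U_j^2$ and $\bar Q_j=\sum_eE_e\bar W_{j[e]}$ hold on $\mathcal G$. By (7) they hold everywhere, including at the slots. The slot values of the $\bar U_j$ therefore satisfy (8) and the clause equations, so they equal $x^\star$.

It follows that the private variables and the columns held by $\mathcal G$ agree with $z^\star$. Each row held by $\mathcal G$ lies in $\mathcal H^0_{j_1}$ and agrees with the true row on $\mathcal G$, so it equals the true row by (7). Finally, $x^\star$ is recovered from the values $U_j(u)$, $u\in\mathcal G$, by linear algebra. $\square$

### A.5.3 Proof of Lemma 2

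Consider a family of coordinate sets, each of size at most $x$, whose number does not depend on $n$. By a union bound, a random linear map to at least $x+\sqrt n$ bits is, with probability $1-o(1)$, nonzero on every nonzero vector supported in one of these sets.

**(i)** Fix a set $I$ of at least $\beta s$ sites. A variable of $V_{vu}\setminus\bigcup_{y\in I}V_y$ lies in $Z_q\cap Z_{q'}$ for some $q\ni v$ and $q'\ni u$, both avoiding $I$. Count the cases $q=q'$ and $q\ne q'$ separately. The number of such variables is at most

$$D^2s^{D-2}(1-\beta)^{D-2}\frac{C_1n}{k}+\big(Ds^{D-1}(1-\beta)^{D-1}\big)^2\frac{C_1n}{k^2}\le\frac{2C_1n}{D^4s^2}.$$

The difference of the two restrictions to $V_{vu}$ is supported on such a set. It is annihilated by the linear part of the filter [S.1], so it is zero.

**(ii)** A union of at most $s^{D-1}/D^2$ sets $Z_q$ has at most $\ell/D^3$ variables. The filter [S.2] thus gives the first claim. If two labels at $v$ collide at $\beta s$ or more sites, they can differ only on checkers that contain $v$ and avoid those sites. There are at most $Ds^{D-1}(1-\beta)^{D-1}\le s^{D-1}/D^2$ such checkers, which contradicts the first claim.

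**(iii)** Assume (ii). Suppose $T$ is a nonempty set of at most $2ts$ surviving false labels at $v$, each of which collides with other members at $\beta s$ or more sites.

*Passing to a well-connected set.* Call a nonempty $T'\subseteq T$ *small* if $|T'|\le\min\{|T|/2,D^3\}$. Say that a site *joins* $T'$ if some label of $T'$ collides there with a label of $T\setminus T'$. While some small $T'$ is joined by fewer than $\gamma s$ sites, replace $T$ by $T'$.

There are at most $1+3\log_2D$ replacements. In each, a retained label loses fewer than $\gamma s$ collision sites, so it loses at most $\beta s/2$ in total. The final set therefore has $|T|\ge2$, and each of its small subsets is joined by at least $\gamma s$ sites.

*Counting components.* Draw sites $u_1,\dots,u_{D-1}$ independently and uniformly. Starting from the empty graph on $T$, connect at step $i$ all pairs that collide at $u_i$. At each step, each small component merges with another component with probability at least $\gamma$. A small component created by merging contains at least two old small components. The expected number of small components thus contracts by a factor $1-\gamma/2$ per step. By (2), the final graph satisfies

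$$\mathbb E[\#\text{small components}]\le|T|D^{-6}. \tag{10}$$

Insert $v$ at any of the $D$ positions of $(u_1,\dots,u_{D-1})$ to obtain a checker $q$. Every checker containing $v$ arises this way. Since $Z_q\subseteq V_{vu_i}$ for each $i$, labels in the same component agree on $Z_q$.

*Case $|T|\le D^3$.* By (10), with probability at least $1-D^{-3}$ there is no small component. Every component then has more than $|T|/2$ elements, so the graph is connected. Hence two labels of $T$ differ on at most $Ds^{D-1}\cdot D^{-3}$ checkers. This contradicts (ii).

*Case $|T|>D^3$.* A component that is not small has more than $D^3/2$ elements. With (10), the expected number of components is at most $3|T|/D^3$.

Order $T$, and define its *pattern* as the record of which pairs collide at which sites. The pattern determines all the graphs above, and the number of patterns does not depend on $n$. Given the pattern, $T$ is determined by one assignment to $Z_q$ per component, for each $q\ni v$. The number of tuples of labels with this pattern is therefore at most $2^x$, where

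$$x=Ds^{D-1}\cdot\frac{3|T|}{D^3}\cdot\frac{C_1n}{k}=\frac{3|T|\ell}{D^3}.$$

Each tuple of distinct false labels survives [S.3] with probability at most $2^{-|T|\ell/D^2}$. Since $D\ge4$, a union bound over sites, patterns and tuples shows that this case occurs with probability $o(1)$. $\square$

### A.5.4 Proof of Lemma 3

Removing one label at a time with Lemma 2(iii) gives

$$|\Gamma(T_v)|\ge(s-1-\beta s)|T_v|\quad\text{for each site }v.$$

Each row involves only two sites. As $\beta\le\varepsilon$, it suffices to show that at most $2\varepsilon s|T|$ rows lie in two of the sets $\Gamma(T_v)$.

Call $v$ *crowded* if $|T_v|>r$. There are at most $2ts/r\le\varepsilon s$ crowded sites. A label outside $v$ has only one row involving $v$, so each crowded site takes part in at most $|T|$ shared rows. This accounts for at most $\varepsilon s|T|$ rows.

Every other shared row gives a distinct edge of the compatibility graph on the labels of $T$ at uncrowded sites. Suppose this graph has more than $\varepsilon s|T|$ edges. It then has an induced subgraph $H$ with minimum degree at least $\varepsilon s$ and at most $2ts$ vertices. We find a large clique in $H$, following the transitivity argument of Raz and Safra [26].

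Two distinct nonadjacent labels have common neighbors at fewer than $\beta s$ sites. This is Lemma 2(i) if the labels lie at different sites, and Lemma 2(ii) otherwise. Hence they have fewer than $r\beta s$ common neighbors in $H$.

By averaging, some vertex has a neighborhood $\Omega$ in which the number of ordered pairs of distinct nonadjacent labels is at most

$$2ts\cdot r\beta s=\frac{\varepsilon^2s^2}8\le\frac{|\Omega|^2}8.$$

At least half of the labels in $\Omega$ are therefore nonadjacent to at most $|\Omega|/4$ others in $\Omega$. If two of these labels were nonadjacent, they would have at least $|\Omega|/2\ge r\beta s$ common neighbors, which is impossible. So they form a clique of size at least $\varepsilon s/2\ge\beta s$.

The labels of this clique lie at distinct sites and agree on all shared variables. Together they define one assignment that satisfies every checker meeting those sites. These checkers form a fraction at least $1-(1-\beta)^D\ge3/4$ of all checkers. By Proposition 2(iii), every label of the clique is true. This contradicts the fact that $T$ contains only false labels. $\square$
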